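# Variation of projections and of spring-loaded sweeping processes for moving polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

An existence theorem of Thibault for sweeping processes with bounded truncated retraction requires a point $a$ whose projection onto the moving set has bounded variation. We examine this requirement for finite systems of linear inequalities in a Hilbert space, with data of bounded variation and a uniform error bound on bounded sets. A dense set of points always gives finite $3/2$-variation. In infinite dimension this is optimal: two Lipschitz half-spaces satisfying a Slater condition may admit no point with finite $p$-variation for any $p<3/2$. In finite dimension $d\ge2$, almost every point gives bounded variation, and the sets on which this can fail are characterized by planks. Finally, for Lipschitz data we attach the swept point to $a$ by a spring of stiffness $k$. In infinite dimension, the best bound on the length of the trajectory that a choice of $a$ can guarantee is $k^{1/3}$, up to logarithms.

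2020 *Mathematics Subject Classification.* Primary 34A60, 49J53; Secondary 26A45, 90C31

*Keywords and phrases.* Sweeping process, Truncated retraction, Moving polyhedron, Metric projection, $p$-variation, Plank, Gaussian measure.

## 1 Introduction

In the sweeping process of J.J. Moreau, a point of a Hilbert space $H$ is pushed by a closed convex set $C(t)$, $t\in I=[T_0,T]$, according to
$$du\in-N\big(C(t);u(t)\big),\qquad u(T_0)=u_0\in C(T_0).\tag{1.1}$$
Moreau [6] solved (1.1) when $C(\cdot)$ has bounded retraction. A rotating half-space already violates that condition. Following work of G. Colombo, R. Henrion, N.D. Hoang and B.S. Mordukhovich [4] and of A.A. Tolstonogov [11], L. Thibault [10] treated the case where only a truncated retraction is bounded. Theorem 4.2 of [10] assumes in addition that, for some $a\in H$, the path
$$x_a(t):=\operatorname{proj}_{C(t)}(a)$$
has bounded variation. We call $a$ the *anchor* of this path. Proposition 4.2 of [10] verifies the assumption for one half-space or one hyperplane with data of bounded variation.

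The path $x_a$ is also the instantaneous equilibrium of the spring-loaded process
$$\dot u(t)+k\big(u(t)-a\big)\in-N\big(C(t);u(t)\big),\qquad u(T_0)=x_a(T_0).\tag{1.2}$$
For Lipschitz data, the velocity estimate of [10, Corollary 3.1] bounds the length of $u$ by $O(k)$.

Projections depend on the set in a $1/2$-Hölder way [6, 1], so a Lipschitz motion gives anchor paths of finite $2$-variation. For polyhedra with moving normals, S.M. Robinson [7] showed that Lipschitz dependence may fail under the Mangasarian–Fromovitz qualification. E.M. Bednarczuk and K.E. Rutkowski [2] obtained it under hypotheses which include a constant rank condition. On the other hand, R. Henrion, A. Jourani and B.S. Mordukhovich [5] showed that Lipschitz data and a uniform Slater condition give a Lipschitz solution of (1.1) in separable spaces. These results do not say what can be gained by choosing the anchor.

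The aim of this paper is to determine that gain, and hence how far Proposition 4.2 of [10] extends. We consider finite systems of inequalities with data of bounded variation and an error bound which is uniform on bounded sets. We prove the following.

- A dense set of anchors gives finite $3/2$-variation (Theorem 3.1). In infinite dimension, two Lipschitz half-spaces with a uniform Slater condition may leave *no* anchor with a smaller exponent, or even with a logarithmic improvement (Theorem 4.1).
- If $\dim H\ge2$, a set can consist of anchors of unbounded variation exactly when it satisfies a weighted plank covering condition (Theorem 4.2). In finite dimension such sets are Lebesgue null.
- For Lipschitz data, the length of the solution of (1.2) is $O(k^{1/3}\log^3k)$ for a dense set of anchors. In infinite dimension it can exceed $k^{1/3}\log^{-4}k$ for every anchor and all large $k$ (Theorem 5.1).

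For general convex sets nothing is gained over the exponent $2$, even in the plane (Proposition 4.1).

Section 2 contains preliminaries. Upper bounds for anchor paths are proved in Section 3, and the examples are constructed in Section 4. Section 5 deals with (1.2). The use of a Gaussian perturbation to avoid degenerate positions is in the spirit of smoothed analysis [9].

## 2 Truncated retraction and regular systems of inequalities

Throughout, $H$ is a real Hilbert space with closed unit ball $\mathbb B$, and $N(S;x)$ is the normal cone of convex analysis. The Euclidean norm of $\mathbb R^m$ is $|\cdot|$, and inequalities between vectors are componentwise.

### 2.1 Variations and planks

For $x:I\to H$ and a non-decreasing $\Phi:\mathbb R_+\to\mathbb R_+$, put
$$V_\Phi(x):=\sup\sum_n\Phi\big(\|x(t_n)-x(t_{n-1})\|\big),$$
the supremum being over finite increasing sequences in $I$. We write $V_p$ when $\Phi(r)=r^p$.

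A *plank* is a set $S=\{x:|\langle e,x\rangle-b|\le r\}$ with $\|e\|=1$ and $r>0$. Its normal is $e$ and its width is $w(S)=2r$.

**Definition 2.1** *A set $E\subset H$ is* thin *if there are countably many planks $S_j$ and weights $c_j>0$ such that*
$$\sum_jc_jw(S_j)<\infty\qquad\text{and}\qquad\sum_jc_j\mathbf 1_{S_j}(a)=\infty\quad\text{for all }a\in E.$$

Rescaling the weights shows that a countable union of thin sets is thin. A set which can be covered by planks of arbitrarily small total width is thin. In the plane, such sets are the tube-null sets of Fourier analysis [3, 8].

### 2.2 Retraction along truncation

Put $\operatorname{exc}_\rho(S,S'):=\sup_{x\in S\cap\rho\mathbb B}d(x,S')$. For $C:I\rightrightarrows H$ with nonempty closed convex values, consider the condition
$$\operatorname{exc}_\rho\big(C(s),C(t)\big)\le\mu_\rho(]s,t])\quad\text{for all }s\le t\text{ in }I,\tag{2.1}$$
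where $\mu_\rho$ is a positive Radon measure on $I$. We use two results of [10].

**(T1)** [10, Theorem 4.1 and Corollary 4.2] Suppose that (2.1) holds, that $\|u_0\|\le\rho_0<\rho$, and that $\|\operatorname{proj}_{C(t_n)}\circ\cdots\circ\operatorname{proj}_{C(t_1)}(u_0)\|\le\rho_0$ whenever $t_1<\dots<t_n$. Then (1.1) has a unique right-continuous solution of bounded variation, and $\|u(t)-u(s)\|\le\mu_\rho(]s,t])$. If $\mu_\rho$ is absolutely continuous, $u$ is a solution in the usual almost everywhere sense.

**(T2)** [10, Corollary 3.1] Suppose that (2.1) holds with $\mu_\rho=\ell\,dt$. If $f$ is integrable and an absolutely continuous $u$ with $u(t)\in C(t)\cap\rho\mathbb B$ solves $\dot u+f\in-N(C(t);u)$, then $\|\dot u+f\|\le\ell+\|f\|$ almost everywhere.

When (2.1) holds at every radius, existence needs no anchor. Results of this kind are known in absolutely continuous settings [11, 5]. We record the short argument for later use.

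**Proposition 2.1** *If (2.1) holds for every real $\rho>0$, then (T1) applies to every $u_0\in C(T_0)$.*

**Proof.** Taking $\rho>\|u_0\|$ in (2.1) shows that $D:=\sup_td(0,C(t))$ is finite. Put $\mu:=\mu_{D+1}$. The level sets of $t\mapsto\lfloor\mu(]T_0,t])\rfloor$ divide $I$ into at most $1+\mu(I)$ consecutive intervals. If $t_1<\dots<t_n$ lie in one of them, induction gives
$$\|\operatorname{proj}_{C(t_n)}\circ\cdots\circ\operatorname{proj}_{C(t_1)}(0)\|\le D+\mu(]t_1,t_n])\le D+1.$$
This composition is nonexpansive, so it increases the norm of any point by at most $D+1$. Hence $\rho_0:=\|u_0\|+(D+1)(1+\mu(I))$ works. ■

### 2.3 Regular systems

Let $\zeta_i:I\to H$ and $\beta_i:I\to\mathbb R$, $1\le i\le m$, be right-continuous with bounded variation. Put
$$A(t)x:=\big(\langle\zeta_i(t),x\rangle\big)_{i\le m},\qquad C(t):=\{x:A(t)x\le\beta(t)\},\qquad g_t(x):=\sum_i\big(\langle\zeta_i(t),x\rangle-\beta_i(t)\big)^+.$$
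A subscript $J\subset\{1,\dots,m\}$ selects the corresponding rows.

**Definition 2.2** *The system is* regular *if for each real $\rho>0$ there is $\kappa_\rho<\infty$ such that*
$$d(x,C(t))\le\kappa_\rho\,g_t(x)\quad\text{for all }t\in I,\ x\in\rho\mathbb B.$$

In particular, $d(0,C(t))$ is then bounded on $I$. The half-spaces and hyperplanes of [10, Proposition 4.2] are regular. So is any system satisfying the *uniform Slater condition*: for some $\sigma,M>0$ and all $t$, there is $z(t)\in M\mathbb B$ with $\langle\zeta_i(t),z(t)\rangle\le\beta_i(t)-\sigma$ for all $i$. Indeed, $x+\frac{g_t(x)}{g_t(x)+\sigma}(z(t)-x)$ then belongs to $C(t)$.

A regular system satisfies (2.1) for every real $\rho$, with $\mu_\rho=\kappa_\rho\sum_i(\rho|d\zeta_i|+|d\beta_i|)$. It also has bounded multipliers.

**Lemma 2.1** *For a regular system, let $x\in C(t)$, $\|x\|<\rho$ and $\xi\in N(C(t);x)$. Then $\xi=A(t)^*\lambda$, where $0\le\lambda_i\le\kappa_\rho\|\xi\|$ for all $i$, and $\lambda_i=0$ for the constraints inactive at $x$.*

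**Proof.** For $x'$ near $x$ we have $\langle\xi,x'-x\rangle\le\|\xi\|d(x',C(t))\le\kappa_\rho\|\xi\|g_t(x')$. Thus $\xi$ is a subgradient of $\kappa_\rho\|\xi\|g_t$ at $x$, and the sum rule concludes. ■

## 3 Variation of anchor paths

Rapid motion of $x_a$ is caused by nearly dependent active normals. The next proposition shows that this affects only anchors lying in narrow planks.

**Proposition 3.1** *For each regular system there is a centered Gaussian vector $G$ in $H$ with the following property. For every $R>0$ there are $c>0$ and countably many planks $S_j$, with normals $e_j$ and widths $w_j$, such that*
$$\sum_jw_j^2<\infty,\qquad\mathbb E\langle G,e_j\rangle^2\ge w_j/c,\tag{3.1}$$
$$V_p(x_a)\le c\Big(1+\sum_jw_j^p\,\mathbf 1_{S_j}(a)\Big)\quad\text{for all }\|a\|\le R,\ 1\le p\le2.\tag{3.2}$$

**Proof.** Constants, including those in $O(\cdot)$, depend only on the system and on $R$.

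**Step 1. Reduction to Lipschitz data.** Multiplying the data by a constant, we may assume $\|A(t)\|\le1$. Let $\ell(t)$ be the variation of $(A,\beta)$ on $[T_0,t]$ for the norm $\|A\|+|\beta|$, and let $L:=\ell(T)$. The data are a $1$-Lipschitz function of $s=\ell(t)\in\ell(I)$. Extend this function continuously to the closure of $\ell(I)$, affinely across the gaps, and by constants outside $[0,L]$. In the rest of this proof, $A(s),\beta(s),\zeta_i(s),g_s$ refer to the extension.

The interpolated systems need not be regular, so we use an exact penalty. By Lemma 2.1, there is $K$ such that $a-x_a(t)$ has multipliers at most $K$ for all $t\in I$ and $\|a\|\le R$. Let $x(s)$ minimize
$$F_s(x):=\tfrac12\|x-a\|^2+Kg_s(x).$$
It is characterized by $a-x(s)=A(s)^*\lambda(s)$, where $\lambda_i(s)$ equals $0$, lies in $[0,K]$, or equals $K$, according as $(A(s)x(s)-\beta(s))_i$ is negative, zero or positive. Hence $x_a=x\circ\ell$ and $\|x(s)\|\le c$. By strong convexity,
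$$\|x(t)-x(s)\|^2\le(F_s-F_t)(x(t))+(F_t-F_s)(x(s))\le c|t-s|,$$
so $x$ is continuous. It suffices to bound $V_p(x)$ on $[0,L]$.

**Step 2. Two times with the same signs.** The *pattern* at $s$ is the sign vector of $A(s)x(s)-\beta(s)$. For $\omega\in\{-,0,+\}^m$, put
$$J:=\{i:\omega_i=0\},\qquad B(s):=A_J(s),\qquad q(s):=K\sum_{\omega_i=+}\zeta_i(s).$$
At times with pattern $\omega$ we have $x=a-q-B^*\lambda_J$ and $Bx=\beta_J$. Therefore
$$B(a-q)-\beta_J=BB^*\lambda_J.\tag{3.3}$$
Let $\theta_{\omega,i}(s)\in[0,1]$ be the ordered square roots of the eigenvalues of $B(s)B(s)^*$. They are $1$-Lipschitz in $s$ by the min–max principle.

Suppose that $s$ and $s+h$, with $h\ge0$, both have pattern $\omega$. Put $\Delta:=x(s+h)-x(s)$ and $\eta:=\lambda_J(s)-\lambda_J(s+h)$. Then
$$\Delta=B(s)^*\eta+O(h),\qquad B(s)\Delta=O(h).$$
Write $\theta_i=\theta_{\omega,i}(s)$. The coordinates of $\eta$ in an orthonormal eigenbasis of $B(s)B(s)^*$ thus satisfy $|\eta_i|\le c$ and $\theta_i^2|\eta_i|\le ch$. Since $\|B(s)^*\eta\|^2=\sum\theta_i^2\eta_i^2$, we get $\|\Delta\|\le ch+c\sum_{\theta_i>0}\min\{\theta_i,h/\theta_i\}$. Consequently
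$$\|\Delta\|^p\le ch^p+c\sum_{\theta_i>0}\theta_i^{p-2}\min\{\theta_i^2,h\}.\tag{3.4}$$

**Step 3. The planks.** Consider the quadruples $j=(\omega,i,\delta,Q)$, where $\delta\le1/4$ is a power of $2$ and $Q=[l\delta^2,(l+1)\delta^2[$ for an integer $l\ge0$. Retain $j$ if some $s_j\in Q\cap[0,L]$ satisfies
$$2\delta<\theta_{\omega,i}(s_j)\le4\delta.$$
Fix such an $s_j$ and write $\delta_j=\delta$. These choices do not depend on $a$.

On a retained $Q$ we have $\delta\le\theta_{\omega,i}\le5\delta$. For given $(\omega,i)$, a time therefore belongs to at most three retained intervals. Summing their lengths gives
$$\sum_j\delta_j^2\le3m\,3^m(L+1).\tag{3.5}$$

Let $\xi_j$ be a unit eigenvector of $B(s_j)B(s_j)^*$ for the eigenvalue $\theta_{\omega,i}(s_j)^2$. Then $v_j:=B(s_j)^*\xi_j$ has norm in $]2\delta_j,4\delta_j]$. The hyperplane
$$Z_j:=\big\{z:\langle\xi_j,\,B(s_j)(z-q(s_j))-\beta_J(s_j)\rangle=0\big\}$$
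has unit normal $e_j:=v_j/\|v_j\|$.

Suppose that the pattern $\omega$ occurs at some $s\in Q$. Replacing the data at $s$ by those at $s_j$ in (3.3) creates an error $O(\delta_j^2)$. Taking the inner product with $\xi_j$ then gives $\|v_j\|\,d(a,Z_j)\le c\delta_j^2$. Thus, for a fixed constant $c_1$,
$$a\in S_j:=\{z:d(z,Z_j)\le c_1\delta_j\}.\tag{3.6}$$
Since $w_j=2c_1\delta_j$, (3.5) gives the first part of (3.1).

**Step 4. Summation.** Let $\tau_0<\dots<\tau_N$ lie in $[0,L]$. The orthogonal projection of $x([\tau_{n-1},\tau_n])$ onto a line through $x(\tau_{n-1})$ and $x(\tau_n)$ contains the segment between them, by continuity. There are only $3^m$ patterns. Hence there are $s_n\le s_n+h_n$ in $[\tau_{n-1},\tau_n]$, with a common pattern $\omega$, such that
$$\|x(\tau_n)-x(\tau_{n-1})\|\le2\cdot3^m\|x(s_n+h_n)-x(s_n)\|.$$
Apply (3.4) to these pairs. The terms $h_n^p$ sum to at most $L^p$.

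Assign each remaining term to the retained $j=(\omega,i,\delta,Q)$ determined by $2\delta<\theta_{\omega,i}(s_n)\le4\delta$ and $s_n\in Q$. By (3.6), $a\in S_j$. The term is at most $\delta_j^{p-2}\min\{16\delta_j^2,h_n\}$. For fixed $j$, the corresponding intervals $[s_n,s_n+\min\{16\delta_j^2,h_n\}]$ have disjoint interiors and lie in an interval of length $17\delta_j^2$. The terms assigned to $j$ thus sum to at most $17\delta_j^p$. This proves (3.2).

**Step 5. The Gaussian vector.** Let $\pi(s)$ be the orthogonal projector onto the range of $A(s)^*$. It is measurable in $s$, being the limit of $A(s)^*(A(s)A(s)^*+\varepsilon)^{-1}A(s)$ as $\varepsilon\downarrow0$. The positive operator
$$\Sigma:=\int_0^{L+1}\pi(s)\,ds$$
has trace at most $m(L+1)$. It is therefore the covariance of a centered Gaussian vector $G$, which does not depend on $R$.

For $s\in[s_j,s_j+\delta_j]$ we have $\|v_j-B(s)^*\xi_j\|\le\delta_j\le\|v_j\|/2$, whence $\|\pi(s)e_j\|^2\ge3/4$. So $\langle\Sigma e_j,e_j\rangle\ge3\delta_j/4$, which completes (3.1). ■

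**Theorem 3.1** *Consider a regular system in a Hilbert space, and let $G$ be as above.*

*(a) For every $a_0\in H$ and $\varepsilon>0$, almost surely $V_{3/2}(x_{a_0+\varepsilon G})<\infty$. In particular, the anchors of finite $3/2$-variation are dense in $H$.*

*(b) The set $\{a:V_1(x_a)=\infty\}$ is thin.*

**Proof.** Fix $R\in\mathbb N$. By (3.1) and the bound on a one-dimensional Gaussian density, $\mathbb P(a_0+\varepsilon G\in S_j)\le\varepsilon^{-1}\sqrt{cw_j}$. Hence
$$\mathbb E\sum_jw_j^{3/2}\mathbf 1_{S_j}(a_0+\varepsilon G)\le\varepsilon^{-1}\sqrt c\sum_jw_j^2<\infty.$$
Almost surely the series converges for every $R\in\mathbb N$, and (3.2) gives (a). Density follows by letting $\varepsilon\downarrow0$.

Taking $p=1$ in (3.2) and the weights $c_j=w_j$ shows that the set in (b) meets each ball in a thin set. It is therefore thin. ■

## 4 Examples of unbounded variation

A *Lipschitz wedge* will mean a system of two inequalities on a compact interval, with Lipschitz data, unit normals, and the uniform Slater condition. When a wedge is nearly flat, a small change of the data moves its edge a long way. The next lemma uses this to make the edge cross prescribed planks many times.

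**Lemma 4.1** *Let $\dim H\ge2$. Let $S_j=\{x:|\langle e_j,x\rangle-b_j|\le r_j\}$ be planks, and let $\theta_j\in]0,1]$ and $N_j\in\mathbb N$ satisfy*
$$\sum_j\theta_j\big(1+|b_j|+N_jr_j\big)<\infty.\tag{4.1}$$
*Then there is a Lipschitz wedge with the following property. Given $a\in H$, each $j$ such that*
$$a\in S_j\quad\text{and}\quad\theta_j(1+\|a\|)\le r_j\tag{4.2}$$
*provides $N_j$ time intervals $[\tau,\tau+6r_j\theta_j]$ for which*
$$\|x_a(\tau+5r_j\theta_j+s)-x_a(\tau+s)\|\ge\theta_j\quad\text{for all }0\le s\le r_j\theta_j.\tag{4.3}$$
*All these intervals, over all such $j$, have disjoint interiors.*

**Proof.** **Step 1. Construction.** For each $j$, define a polygonal loop in $H\times\mathbb R$ as follows. It goes from $0$ to $\theta_j(e_j,b_j-3r_j)$, makes $N_j$ successive *crossings* between this point and $\theta_j(e_j,b_j+3r_j)$, and returns to $0$. The lengths of these loops are summable by (4.1).

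Fix orthonormal vectors $f_1,f_2$ and put $n(\varphi):=\cos\varphi\,f_1+\sin\varphi\,f_2$. For each $j$ choose an angle $\varphi\in[0,\pi[$ with $n(\varphi)\perp e_j$. Attach one copy of the $j$th loop to $\varphi$ and another to $\varphi+\pi$. Enumerate all copies by $l$, with angles $\varphi_l$ and lengths $L_l$. Write $l'\prec l$ if $(\varphi_{l'},l')$ precedes $(\varphi_l,l)$ lexicographically. The intervals
$$I_l:=\,]t_l,t_l+L_l[,\qquad t_l:=\varphi_l+\sum_{l'\prec l}L_{l'},$$
are disjoint and lie in $I:=[0,2\pi+\sum_lL_l]$. Let $\varphi(t)$ be the Lebesgue measure of $[0,t]\setminus\bigcup_lI_l$. It is $1$-Lipschitz and equals $\varphi_l$ on $I_l$.

Put $\nu(t):=n(\varphi(t))$. Let $(y(t),\gamma(t))$ traverse the $l$th copy at unit speed on $I_l$ and vanish outside these intervals. These mappings are Lipschitz, and $y(t)\perp\nu(t)$. Define
$$C(t):=\big\{x:\langle\nu(t),x\rangle+1+|\langle y(t),x\rangle-\gamma(t)|\le0\big\}.$$
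This is a system of two inequalities with normals $\nu\pm y$. The point $-(2+\sup|\gamma|)\nu(t)$ satisfies both with margin at least $1$. Dividing by $\sqrt{1+\|y(t)\|^2}$ gives a Lipschitz wedge.

**Step 2. The projections.** Assume (4.2) and omit the index $j$. On one of the two copies of the loop, $\alpha:=1+\langle\nu,a\rangle$ lies in $[1,1+\|a\|]$. A crossing of that copy occupies an interval $[\tau,\tau+6r\theta]$. On it, $y=\theta e$ and $\gamma/\theta$ runs through $[b-3r,b+3r]$.

At the two times in (4.3), the number $z:=\langle e,a\rangle-\gamma/\theta$ has opposite signs, and $|z|\ge r\ge\theta\alpha$. At such a time
$$x_a=a-\lambda\big(\nu+\theta\operatorname{sign}(z)e\big),\qquad\lambda:=\frac{\alpha+\theta|z|}{1+\theta^2}\ge\frac12.$$
Indeed, this point is the projection of $a$ onto one of the two half-spaces, and it lies in the other because $\lambda\theta\le|z|$. The two values of $\langle e,x_a\rangle$ therefore differ by at least $\theta$. ■

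**Theorem 4.1** *Let $\dim H=\infty$, and let $\Phi:\mathbb R_+\to\mathbb R_+$ be non-decreasing with $\limsup_{r\downarrow0}\Phi(r)/r^{3/2}=\infty$. Then there is a Lipschitz wedge such that*
$$V_\Phi(x_a)=\infty\quad\text{for every }a\in H.$$
*In particular, there is a Lipschitz wedge with $V_p(x_a)=\infty$ for all $a\in H$ and all $1\le p<3/2$.*

**Proof.** Let $(q_n)$ be positive integers. At stage $n$, take $q_n^2$ planks with orthonormal normals and the common parameters
$$b=0,\qquad r=n/q_n,\qquad\theta=n^{-3}q_n^{-2},\qquad N=q_n.\tag{4.4}$$
Stage $n$ contributes $(1+n)/n^3$ to (4.1), so Lemma 4.1 applies.

Fix $a$ and let $n\ge1+2\|a\|$. By Bessel's inequality, at most $\|a\|^2/r^2\le q_n^2/4$ planks of stage $n$ miss $a$. The others satisfy (4.2). Stage $n$ thus provides at least $q_n^3/2$ intervals as in (4.3), and
$$V_\Phi(x_a)\ge\tfrac12q_n^3\,\Phi(n^{-3}q_n^{-2}).$$
For fixed $n$ and small $s>0$, the integer $q=\lfloor(n^3s)^{-1/2}\rfloor$ satisfies
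$$q^3\Phi(n^{-3}q^{-2})\ge\tfrac18n^{-9/2}\,\Phi(s)/s^{3/2}.$$
We can therefore choose $q_n$, independently of $a$, with $q_n^3\Phi(n^{-3}q_n^{-2})\ge n$. This proves the first assertion.

For the second, take $q_n=2^n$. Then $V_p(x_a)\ge\frac122^{(3-2p)n}n^{-3p}$ for all large $n$. ■

For the last wedge, Theorem 4.2 of [10] applies with no anchor, although (1.1) has Lipschitz solutions by Proposition 2.1. The same lemma gives the converse of Theorem 3.1(b).

**Theorem 4.2** *Let $\dim H\ge2$ and $E\subset H$. The following are equivalent:*

*(a) $E$ is thin;*

*(b) some Lipschitz wedge has $V_1(x_a)=\infty$ for all $a\in E$;*

*(c) some regular system has $V_1(x_a)=\infty$ for all $a\in E$.*

**Proof.** Clearly (b) implies (c), and (c) implies (a) by Theorem 3.1.

Let $E$ be nonempty and thin, with planks $S_j$, $j\in\mathbb N$, written as in Lemma 4.1, and weights $c_j$. Choose $N_j$ so large that
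$$\theta_j:=c_j/N_j\le\min\{2^{-j}/(1+|b_j|),\ r_j/j\}.$$
The sum (4.1) is at most $1+\sum c_jr_j<\infty$. For $a\in E$, Lemma 4.1 gives
$$V_1(x_a)\ge\sum_{j\ge1+\|a\|}c_j\mathbf 1_{S_j}(a)=\infty.\qquad■$$

**Corollary 4.1** *For a regular system in $\mathbb R^d$, Lebesgue almost every anchor has $V_1(x_a)<\infty$. If $d\ge3$, so does almost every anchor on any given sphere. Nevertheless, for $d\ge2$ the exceptional set of a Lipschitz wedge can contain a dense $G_\delta$ set, and for $d=2$ it can contain a circle.*

**Proof.** Let $\mu$ be a measure with $\mu(S)\le c\,w(S)$ for all planks. Integrating the series in Definition 2.1 shows that thin sets are $\mu$-null. This applies to Lebesgue measure on a ball. For $d\ge3$ it applies to surface measure on a sphere, since the marginal density of the unit sphere is proportional to $(1-s^2)^{(d-3)/2}$.

For the last assertions, place an open plank of width $2^{-j-n}$ around the $j$th point of a dense sequence. Taking the union over $j$ and then the intersection over $n$ gives a thin dense $G_\delta$ set. A circle is covered by $n$ planks of width $O(n^{-2})$, so it is thin too. Theorem 4.2 concludes. ■

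Theorem 3.1 has no analogue for general convex sets.

**Proposition 4.1** *There is a Hausdorff–Lipschitz family of nonempty compact convex subsets of $\mathbb R^2$, on a compact interval, with $V_p(x_a)=\infty$ for all $a\in\mathbb R^2$ and all $1\le p<2$.*

**Proof.** Let $K_n(\psi)$ be the regular $n$-gon inscribed in the unit circle with a vertex at angle $\psi$. Its support function is $\varphi\mapsto\cos d(\varphi-\psi,\frac{2\pi}n\mathbb Z)$. Hence $K_n$ is $(\pi/n)$-Lipschitz in $\psi$ and stays within $\pi^2/(2n^2)$ of the unit disc. Pass from the disc to $K_n(0)$ by Minkowski convex combinations, rotate through the angle $2\pi(N+1)/n$, and return to the disc. This loop has Hausdorff length $O(N/n^2)$.

Let $\|a\|\ge2$, and let $v$ be a vertex making an angle $\chi\le\pi/(2n)$ with $a$. In the triangle $0,v,a$, the angle at $a$ is at most $\chi$, because $\|a-v\|\ge1$. So $a-v$ makes an angle at most $\pi/n$ with $v$, which means that $v$ is the projection of $a$. The rotation thus produces at least $N$ increments of $x_a$ of size $2\sin(\pi/2n)\ge2/n$, on disjoint intervals.

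Concatenate the loops with $n=2^l$ and $N=\lceil4^l/l^2\rceil$, $l\ge2$. The total length is finite, while $N(2/n)^p\to\infty$ for every $p<2$. Then translate the disc through a distance $4$, repeat the construction, and parametrize by arc length. Every anchor is at distance at least $2$ from one of the two centers. ■

## 5 Sweeping process with a stiff spring

In this section the system is regular with Lipschitz data, and $I=[0,T]$. The substitution $w=e^{kt}(u-a)$ turns (1.2) into (1.1) for the regular system $e^{kt}(C(t)-a)$. By Proposition 2.1, (1.2) has a unique Lipschitz solution $u$. Denote its length by
$$\Lambda_k(a):=\int_I\|\dot u(t)\|\,dt.$$
For $k\ge2$, let $h=2^{-n}$ be determined by $1\le kh<2$, and put $v:=\dot u/k$. The next lemma shows that a large speed forces the anchor to be near one of finitely many hyperplanes.

**Lemma 5.1** *For each $\tau\in I$ there is a family $\mathcal F_\tau$ of at most $3m4^m$ continuous affine functions on $H$, depending only on $A(\tau)$ and $\beta(\tau)$, such that the following holds. For each $R>0$ there is $c_0$ such that, for all $\|a\|\le R$, $k\ge2$ and $\tau\in I$, with $W:=[\tau,\tau+h]\cap I$:*

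*(a) $\|v\|\le c_0$ almost everywhere, and $\int_W\|v\|^2dt\le c_0h^2$;*

*(b) for almost every $t\in W$ with $\|v(t)\|\ge c_0h$, there are $\psi\in\mathcal F_\tau$ and $y=A(\tau)^*\eta$, with $|\eta|\le c_0$ and $\|y\|\le2\|v(t)\|$, such that $\langle\nabla\psi,y\rangle\ne0$ and*
$$|\psi(a)|\le c_0\big(1+h/\|v(t)\|^2\big)\,|\langle\nabla\psi,y\rangle|.\tag{5.1}$$

**Proof.** Constants depend only on the system and on $R$.

**Step 1. An energy inequality.** By Proposition 2.1, $C$ has a Lipschitz selection $z$. Testing (1.2) with $z$ gives
$$\tfrac12\tfrac d{dt}\|u-z\|^2\le-k\|u-z\|\big(\|u-z\|-c\big).$$
So $\|u\|\le c$, and then $\|v\|\le c$ by (T2).

Let $s:=\beta-Au\ge0$ be the vector of slacks. Lemma 2.1 and measurable selection give a bounded measurable $\lambda\ge0$ with
$$a-u-v=A^*\lambda,\qquad\langle\lambda,s\rangle=0.$$
At almost every time, $\dot s_i=0$ for all $i$ in the active set $J:=\{i:s_i=0\}$. Hence
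$$\langle\lambda,\dot s\rangle=0,\qquad A_Jv=O(h).\tag{5.2}$$

Define the averaged multiplier $\bar\lambda$ by $\frac d{dt}\bar\lambda=k(\lambda-\bar\lambda)$, where $\bar\lambda(0)$ is a multiplier for $a-u(0)$ given by Lemma 2.1. It is bounded and nonnegative. The error $\chi:=a-u-A^*\bar\lambda$ satisfies $\chi(0)=0$ and $\dot\chi=-k\chi-\dot A^*\bar\lambda$. Thus $\chi=O(h)$ and
$$v=A^*(\bar\lambda-\lambda)+O(h).\tag{5.3}$$
Put $\Gamma:=\langle\bar\lambda,s\rangle\ge0$, so that $\Gamma(0)=0$. Since $\dot s=-kAv+O(1)$, (5.2) and (5.3) give
$$\dot\Gamma=-k\Gamma+\langle\bar\lambda-\lambda,\dot s\rangle=-k\Gamma-k\|v\|^2+O(1).$$
It follows that $\Gamma\le ch$. Integration over $W$ then proves (a).

**Step 2. The affine functions.** From now on, $A$ and $\beta$ denote the data at $\tau$, and $P:=\operatorname{proj}_{C(\tau)}$. For each set $J_0$ of linearly independent rows, including the empty set, put
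$$\mu_{J_0}(b):=(A_{J_0}A_{J_0}^*)^{-1}(A_{J_0}b-\beta_{J_0}),\qquad P_{J_0}b:=b-A_{J_0}^*\mu_{J_0}(b).$$
We have $Pb=P_{J_0}b$ whenever
$$\mu_{J_0}(b)\ge0,\qquad\beta-AP_{J_0}b\ge0.\tag{5.4}$$
By Carathéodory's theorem for cones, every $b\in H$ satisfies (5.4) for some $J_0$.

For each $J\subset\{1,\dots,m\}$, fix an orthonormal basis $\mathcal E_J$ of the range of $A^*$ consisting of eigenvectors of $A_J^*A_J$. Let $\mathcal F_\tau$ consist of all the scalar affine functions in (5.4) and all the functions $b\mapsto\langle e,b-P_{J_0}b\rangle$ with $e\in\bigcup_J\mathcal E_J$.

**Step 3. Approximate monotonicity.** Fix $t\in W$ at which the relations of Step 1 hold and $\|v(t)\|\ge c_0h$. Evaluate $u,v,\lambda,\bar\lambda,J$ at $t$, and put
$$y:=A^*(\bar\lambda-\lambda),\qquad\sigma:=\|y\|.$$
By (5.3), $y=v+O(h)$. Hence $A_Jy=O(h)$, and $\|v\|/2\le\sigma\le2\|v\|$ if $c_0$ is large.

Both pairs $(b,\mu)=(a,\bar\lambda)$ and $(b,\mu)=(a-y,\lambda)$ satisfy
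$$b-u=A^*\mu+O(h),\qquad\langle\mu,\beta-Au\rangle\le ch.$$
Moreover, every component of $\beta-Au$ is at least $-ch$. For $\|w\|\le1$, let $\mu'$ be a multiplier for $b+w-P(b+w)$ given by Lemma 2.1. Then
$$\langle\mu'-\mu,AP(b+w)-Au\rangle=\langle\mu',\beta-Au\rangle+\langle\mu,\beta-AP(b+w)\rangle-\langle\mu,\beta-Au\rangle\ge-ch.$$
Thus, for a constant $c_1>0$ independent of $c_0$, for $b\in\{a,a-y\}$ and $\|w\|\le1$,
$$\big\langle w-(P(b+w)-u),\,P(b+w)-u\big\rangle\ge-c_1h.\tag{5.5}$$
In particular, $d_b:=Pb-u$ satisfies $\|d_b\|^2\le c_1h$.

**Step 4. Choice of $\psi$.** Put $\alpha:=4c_1h/\sigma^2$, so that $\|\alpha y\|\le1$ when $c_0\ge8c_1$. Choose $J_0$ such that (5.4) holds at $a$, and consider the segment $a+[-1-\alpha,1+\alpha]y$. If one of the inequalities (5.4) fails on it, the corresponding function $\psi$ is nonconstant along the segment and vanishes at one of its points. This gives (5.1).

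Otherwise $P=P_{J_0}$ on the segment. The linear part $\Pi$ of $P_{J_0}$ is an orthogonal projector. For $w=\pm\alpha y$, (5.5) reads
$$\langle w-2\Pi w,d_b\rangle-\|d_b\|^2\ge-c_1h.$$
So $\alpha|\langle y-2\Pi y,d_b\rangle|\le c_1h$ for both values of $b$. Since $d_a-d_{a-y}=\Pi y$, subtraction gives $\|\Pi y\|^2\le2c_1h/\alpha=\sigma^2/2$.

Therefore $\langle y,y-\Pi y\rangle\ge\sigma^2/2$. Expanding $y$ in the basis $\mathcal E_J$, we find $e\in\mathcal E_J$ with
$$|\langle e,y\rangle|\ge\frac\sigma{2m},\qquad|\langle e,y-\Pi y\rangle|\ge\frac\sigma{2m}.$$
As $e$ is an eigenvector, $|A_Je|^2\langle e,y\rangle=\langle A_Je,A_Jy\rangle$, whence $|A_Je|\le ch/\sigma$.

Take $\psi(b):=\langle e,b-P_{J_0}b\rangle$. Then $|\langle\nabla\psi,y\rangle|\ge\sigma/(2m)$. Since $a-Pa=A_J^*\lambda_J+y+O(\sqrt h)$, we also have
$$|\psi(a)|\le c\big(h/\sigma+\sigma+\sqrt h\big)\le c\,\sigma\big(1+h/\sigma^2\big).$$
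This again gives (5.1). ■

**Theorem 5.1** *(a) For every regular system with Lipschitz data, there is a dense set of anchors $a$ such that*
$$\Lambda_k(a)=O(k^{1/3}\log^3k)\quad\text{as }k\to\infty.$$
*If $\dim H<\infty$, then $\Lambda_k(a)=O(\log^3k)$ for Lebesgue almost every $a$.*

*(b) If $\dim H=\infty$, there is a Lipschitz wedge such that every $a\in H$ satisfies*
$$\Lambda_k(a)\ge k^{1/3}\log^{-4}k\quad\text{for all sufficiently large }k.$$

**Proof.** (a) Put $H_0:=\{0\}$. For $l\ge1$, let $H_l$ be spanned by the vectors $\zeta_i(t)$ with $t\in I\cap2^{-l}\mathbb Z$, so that $\dim H_l\le c2^l$. Let $G_l$ be independent standard Gaussian vectors in the spaces $H_l\ominus H_{l-1}$. The series
$$G':=\sum_{l\ge1}l^{-1}2^{-l/2}G_l$$
converges in mean square. Take $a:=a_0+\varepsilon G'$, with $a_0\in H$ and $\varepsilon>0$ arbitrary. For an affine function $\psi$, let $\operatorname{sd}(\psi)$ be the standard deviation of $\psi(a)$. Fix $R\in\mathbb N$; constants may now depend on $\varepsilon$ as well.

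Let $h=2^{-n}$ be small enough that $h^{2/3}\ge c_0h$. Consider the levels $\sigma=2^ih^{2/3}\le c_0$, with $i\ge0$ an integer. Suppose that $y=A(\tau)^*\eta$, $|\eta|\le c_0$ and $\|y\|\le4\sigma$. As the data are Lipschitz, $d(y,H_{l-1})\le c2^{-l}$. So $y$ is the sum of its components $y_l\in H_l\ominus H_{l-1}$, and $\|y_l\|\le\min\{4\sigma,c2^{-l}\}$. By the Cauchy–Schwarz inequality,
$$|\langle\nabla\psi,y\rangle|\le\varepsilon^{-1}\operatorname{sd}(\psi)\Big(\sum_ll^22^l\|y_l\|^2\Big)^{1/2}\le c\,n\sqrt\sigma\,\operatorname{sd}(\psi).\tag{5.6}$$

For $\tau\in I\cap h\mathbb Z$, let $B(\tau,\sigma)$ be the event that some $\psi\in\mathcal F_\tau$ with $\operatorname{sd}(\psi)>0$ satisfies
$$|\psi(a)|\le c_2\,n\sqrt\sigma\,(1+h/\sigma^2)\operatorname{sd}(\psi),$$
where $c_2$ is a sufficiently large constant. Its probability is at most $c\,n\sqrt\sigma(1+h/\sigma^2)$.

Suppose $\|a\|\le R$, and consider the times in $[\tau,\tau+h]\cap I$ at which $\sigma\le\|v\|<2\sigma$. By Lemma 5.1(b) and (5.6), they form a null set unless $B(\tau,\sigma)$ occurs. They contribute at most $4\sigma$ to the length $k\int\|v\|$, and also at most $ch/\sigma$ by Lemma 5.1(a). Hence, for all $k\in[2^n,2^{n+1}[$,
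$$\Lambda_k(a)\le ch^{-1/3}+cX_n,\qquad X_n:=\sum_{\tau,\sigma}\min\{\sigma,h/\sigma\}\,\mathbf 1_{B(\tau,\sigma)}.$$
The first term accounts for the times with $\|v\|<h^{2/3}$.

We have $\min\{\sigma,h/\sigma\}(1+h/\sigma^2)\le2h/\sigma$, and there are $O(1/h)$ values of $\tau$. Therefore
$$\mathbb EX_n\le c\,n\sum_\sigma\sigma^{-1/2}\le c\,n\,2^{n/3}.$$
Thus $\sum_nn^{-3}2^{-n/3}X_n<\infty$ almost surely, for every $R\in\mathbb N$. This proves the first bound for almost every $a_0+\varepsilon G'$, and so for a dense set of anchors.

In finite dimension, let $a$ be a standard Gaussian vector and use the levels $\sigma=2^ic_0h\le c_0$. The times with $\|v\|<c_0h$ contribute $O(1)$ to the length. In (5.6) and in the definition of $B(\tau,\sigma)$, the factor $n\sqrt\sigma$ can be replaced by $\sigma$. Each of the $n+1$ levels then contributes $O(1)$ to $\mathbb EX_n$. So $\sum_nn^{-3}X_n<\infty$ almost surely, which gives the second bound.

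(b) By (1.2), $u=\operatorname{proj}_{C(t)}(a-\dot u/k)$ almost everywhere. Since projections are nonexpansive,
$$\int_I\|u-x_a\|\,dt\le\Lambda_k(a)/k.$$
Take the wedge given by (4.4) with $q_n=2^n$. At stage $n$ we have $\theta=n^{-3}4^{-n}$ and $r\theta=n^{-2}8^{-n}$. For $n\ge1+2\|a\|$, at least $8^n/2$ intervals of this stage satisfy (4.3). Sum (4.3) over them, compare $x_a$ with $u$ by the triangle inequality, and average over $s\in[0,r\theta]$. This yields
$$\tfrac12\,2^nn^{-3}\le\Lambda_k(a)+\frac1{r\theta}\int_I\|u-x_a\|\,dt\le\Big(1+\frac{n^28^n}k\Big)\Lambda_k(a).$$
Choose the largest $n$ with $n^28^n\le k$. For large $k$ we obtain
$$\Lambda_k(a)\ge2^{n-2}n^{-3}\ge c\,k^{1/3}(\log k)^{-11/3},$$
with $c>0$ absolute. This proves (b). ■

**Conclusion.** The anchor hypothesis of [10, Theorem 4.2] extends from one half-space to all regular systems in finite dimension, where it fails only on thin sets. In infinite dimension it can fail at every point for two Lipschitz half-spaces, and the exact substitute is finite $3/2$-variation. For the spring-loaded process with regular Lipschitz data, the corresponding optimal exponent of the stiffness is $1/3$. We have not determined the correct logarithmic factors in Theorem 5.1. In particular, we do not know whether $\Lambda_k(a)$ stays bounded for almost every $a$ in finite dimension.
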